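\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\acc}{acc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{How Many Digits Does a Matrix Function Need?
Sharp Limits of Entrywise Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Matrix Functions and Entrywise Encodings}
\institute{}
\maketitle

\begin{abstract}
A transformer that approximates a matrix function sees only an encoding of each
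entry of its input. We ask how fine this encoding must be before any model, of any
size, can recover the function. For $n\times n$ complex Gaussian matrices and
arbitrary entrywise encodings, we find the exact limit of the best possible
relative error. For the exponential, sine and cosine, a small root-mean-square error $\tau$
takes about $1.65\,n^{1/4}/\tau$ symbols per real number. For the sign function and
the logarithm it takes about $1.83\,n^{1/2}/\tau^2$ symbols, which is twice as
many digits. The main ingredient is an explicit limit law for the Hermite spectrum of
the sign and the logarithm of a Gaussian matrix.
\end{abstract}

\section{Introduction}

Transformers for linear algebra read numbers as tokens. Charton~\cite{charton}
rounds every entry to three significant digits, in order to keep the vocabulary
manageable, and finds that the number of digits matters little for small matrices.
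Padmanabhan and Brugiapaglia~\cite{pb} use his encodings to learn the exponential,
logarithm, sign, sine and cosine of Gaussian matrices. Their conclusions call for
larger matrices, and for principles that match the encoding to the function.

One constraint comes before any choice of architecture. The user of a surrogate
wants $f(A)$, but the surrogate is given only the rounded entries of $A$. How many
digits must be kept for these entries to determine $f(A)$? Condition
numbers~\cite{higham} do not settle this. The sign and the logarithm jump when an
eigenvalue crosses a line, and in high dimension many eigenvalues are close to that
line. Ordentlich and Polyanskiy~\cite{op} determined the limits of quantization
for matrix multiplication. We know of no such result for matrix functions.

We treat the question as one of noise sensitivity, in the sense of Benjamini, Kalai
and Schramm~\cite{bks}. The closest work is in random matrix theory. Eigenvector
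overlaps of one Gaussian matrix were computed in~\cite{cm,bd,attz}. For two
correlated matrices, Bourgade, Cipolloni and Huang~\cite{bch} found the covariance
of smooth eigenvalue statistics above the scale of the eigenvalue spacing.
Fyodorov and Lacroix-A-Chez-Toine~\cite{fl} obtained the correlation of the
eigenvalue densities at that scale; see also~\cite{fy}, and~\cite{radius} for the
spectral radius. Our problem requires the whole matrix $f(A)$, for a discontinuous
$f$, with rounding in place of Gaussian noise.

\head{Summary of Contributions.}
Let $G$ have independent standard complex Gaussian entries. We first determine how
$f(G)$ is distributed over the degrees of its Hermite expansion
(Theorem~\ref{thm:degree}). For the three entire functions the degree concentrates
at $\sqrt n$. For the sign and the logarithm it is of order $n$, with a common,
explicit, heavy-tailed limit law. We then find the limiting optimal error for
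every sequence of entrywise encodings (Theorem~\ref{thm:encoding}), which gives
Table~\ref{tab:main}. The same two thresholds in $n$ govern the tolerance-based
accuracy of~\cite{pb} (Theorem~\ref{thm:accuracy}).

We use complex matrices, for which all five functions are defined almost surely.
The experiments in~\cite{pb} use real matrices, and we do not prove the real case.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Function} & \textbf{Hermite degree} & \textbf{Symbols per number}
 & \textbf{Mantissa digits}\\
\hline
\rule{0pt}{2.8ex}$\exp,\ \sin,\ \cos$ & $\sqrt n$ & $1.65\,n^{1/4}/\tau$
 & $\frac14\log_{10}n+O_\tau(1)$\\
\rule{0pt}{2.8ex}$\sign,\ \log$ & order $n$ & $1.83\,n^{1/2}/\tau^{2}$
 & $\frac12\log_{10}n+O_\tau(1)$\\[2pt]
\hline
\end{tabular}
\vspace{0.1cm}
\caption{What is necessary and sufficient for relative error $\tau$. In the third
column, $n\to\infty$ first and then $\tau\to0$.}
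\label{tab:main}
\end{table}

\head{Organization.}
Section~\ref{sec:prelim} contains the definitions and the facts that we quote.
Section~\ref{sec:degree} treats the Hermite degree, and Section~\ref{sec:encoding}
treats encodings. Section~\ref{sec:conclusions} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants independent of $n$.

\head{Matrix Functions.}
Let $G_{jk}=(x_{jk}+iy_{jk})/\sqrt2$, with $2n^2$ independent standard normal
coordinates $x_{jk},y_{jk}$. Almost surely $G$ has distinct eigenvalues
$\lambda_j$, with spectral projectors $P_j$, and $f(G)=\sum_jf(\lambda_j)P_j$.
Here $\sign\lambda$ is the sign of $\Re\lambda$, and $\log$ is the principal
branch. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of
the moduli of the entries, and $\|F\|=(\E\|F\|_F^2)^{1/2}$ for a random matrix $F$.

\head{Encoding Schemes.}
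An \emph{encoding} is a measurable map $\enc:\R\to\R$, whose values we call
symbols. We obtain $\enc(G)$ by applying it to all $2n^2$ coordinates. Its
\emph{distortion} is $\Delta=\E\operatorname{Var}(x\mid\enc(x))$ for a standard
normal $x$. Rounding to $d$ significant digits has $\Delta\asymp10^{-2d}$.

\begin{definition}[Optimal Error and Accuracy]
With $\Phi$ ranging over all measurable maps, let
\begin{align*}
\err_n(f,\enc)&=\inf_\Phi\|\Phi(\enc(G))-f(G)\|\,/\,\|f(G)\|,\\
\acc_n(f,\enc,\tau)&=\sup_\Phi
 \Prob\big(\|\Phi(\enc(G))-f(G)\|_1<\tau\|f(G)\|_1\big).
\end{align*}
\end{definition}
The probability is the metric of~\cite{pb}, without its stabilizing constant.

\head{Hermite Expansions.}
Expand $F=f(G)=\sum_\alpha\widehat F(\alpha)h_\alpha$ in the orthonormal Hermite
polynomials of the coordinates. Let $F_k$ be the part with $|\alpha|=k$.

\begin{definition}[Hermite Degree]
The \emph{spectral sample} of $f(G)$ is a random multi-index $\alpha$ with law
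$\|\widehat F(\alpha)\|_F^2/\|F\|^2$. The \emph{Hermite degree} is $K_n=|\alpha|$.
\end{definition}
The operators $a_{jk}=\partial/\partial G_{jk}$ and
$b_{jk}=\partial/\partial\overline{G}_{jk}$ are annihilation operators, with
adjoints $a_{jk}^\dagger=G_{jk}-b_{jk}$ and
$b_{jk}^\dagger=\overline G_{jk}-a_{jk}$. A joint eigenfunction of
$\sum a_{jk}^\dagger a_{jk}$ and $\sum b_{jk}^\dagger b_{jk}$ with eigenvalues
$p,q$ has \emph{bidegree} $(p,q)$, and its degree is $p+q$.

\head{Eigenvalues and Overlaps.}
Let $\mu$ be the standard complex Gaussian measure. The eigenvalues have density
$\prod_{j<k}|\lambda_j-\lambda_k|^2/\prod_{k\le n}k!$ with respect to
$\mu^{\otimes n}$. They form a determinantal process of intensity at most $r/\pi$,
where
\[
r(z)=e^{-|z|^2}\sum_{k\le n}\frac{|z|^{2k}}{k!}
 \le\min\Big\{1,\frac{n+1}{|z|^2}\Big\}.
\]
The overlaps $O_{jk}=\tr(P_jP_k^*)$ satisfy $\sum_kO_{jk}=1$. We quote three facts.
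The first is due to Chalker and Mehlig~\cite{cm} (see \cite[Eq.~(2.12)]{attz}), and
the others to Bourgade and Dubach~\cite{bd}.

\begin{lemma}[Overlaps]\label{lem:known}
\begin{enumerate}
\item[(a)] Given all the eigenvalues, the mean of $O_{12}$ is
\[
-\frac1{|\lambda_1-\lambda_2|^{2}}\prod_{k\ge3}\Big(1+
\frac1{(\lambda_1-\lambda_k)\overline{(\lambda_2-\lambda_k)}}\Big).
\]
\item[(b)] Given all the eigenvalues, unit right eigenvectors $v_1,v_2$ satisfy
$|v_1^*v_2|^2=|g|^2/(|\lambda_1-\lambda_2|^2+|g|^2)$ in law, where $g\sim\mu$.
The same holds for left eigenvectors.
\item[(c)] Given $\lambda_1=\sqrt n\,z$ with $|z|<1$, the ratio
$n(1-|z|^2)/O_{11}$ converges in law to a Gamma variable of shape $2$.
\end{enumerate}
\end{lemma}

\section{Theoretical Results: Hermite Degree of Matrix Functions}\label{sec:degree}

For the sign and the logarithm, we compute the total mass $\|f(G)\|^2$ and bound
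from below a Laplace transform of the Hermite spectrum. The lower bound turns out
to account for all the mass, and so it determines the limit law.

The total mass depends on the density $\omega(z,w)$ of
$\E\sum_{j\ne k}O_{jk}\delta_{(\lambda_j,\lambda_k)}$. The limit in the next lemma
goes back to~\cite{cm}, and a formula for finite $n$ appears in~\cite{attz}. We
derive a form of it that also gives a uniform tail bound.

\begin{lemma}[Overlap Density]\label{lem:omega}
For all $z\in\C$ and $L\ge0$,
\begin{equation}\label{eq:tail}
\int_{|w-z|\ge L}|\omega(z,w)|\,dw\le\frac{Cn\,r(z)}{(1+L)^2}.
\end{equation}
If $z=\sqrt n\,y+O(1)$ with $|y|<1$, and $z-w\ne0$ is fixed, then
\begin{equation}\label{eq:bulk}
\frac{\omega(z,w)}n\to-\frac{1-|y|^2}{\pi^2}\int_0^1ue^{-u|z-w|^2}du.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=|z|^2$, $b=|w|^2$, $x=z\bar w$, $E(x)=\sum_{k<n}x^k/k!$,
$T(x)=x^n/(n-1)!$, and $B(x)=\sum_{k<n}(n-k)x^k/k!=(n-x)E(x)+T(x)$. We claim that
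\begin{multline}\label{eq:exact}
\pi^2e^{a+b}|z-w|^4\omega(z,w)=(1+|z-w|^2)B(x)E(\bar x)+T(\bar x)E(x)\\
-(n-x)E(a)E(b)-T(a)E(b)-T(b)E(a).
\end{multline}
By continuity it is enough to prove this for generic $z,w$.

\head{Step 1: A tridiagonal form.}
On polynomials of degree at most $n-2$, let
\[
\beta(p,q)=\int p\bar q\,\big[(\lambda-z)\overline{(\lambda-w)}+1\big]d\mu(\lambda)
 =\int(\mathcal Lp)\,\bar q\,d\mu,
\]
where $\mathcal Lp=(\lambda-z)(p'-\bar wp)+2p$. Lemma~\ref{lem:known}(a) and
Andr\'eief's identity give
\[
\pi^2e^{a+b}\omega=-\frac{\det\big[\beta((\lambda-w)\lambda^j,
(\lambda-z)\lambda^k)\big]_{j,k=0}^{n-3}}{\prod_{k<n}k!}.
\]
Since $\mathcal L\lambda^k=(k+2+x)\lambda^k-kz\lambda^{k-1}-\bar w\lambda^{k+1}$,
the leading minors of $\mathcal L$ obey $d_{k+1}=(k+2+x)d_k-kxd_{k-1}$. Thus
$d_k=k!\sum_{j\le k}(k+1-j)x^j/j!$, and $\det\beta=B(x)\prod_{k<n}k!$ in the
monomial basis. By Cramer's rule, $\pi^2e^{a+b}\omega=-B(x)p(w)$, where $p$ solves
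$\beta(p,q)=\overline{q(z)}$ for all $q$. Equivalently,
$\mathcal Lp\equiv e^{\bar z\lambda}$ modulo $\lambda^{n-1}$.

\head{Step 2: Solving for $p$.}
Let $\delta=\bar z-\bar w$ and $P=\delta^2(\lambda-z)^2p$. Then
$P'-\bar wP=\delta^2(\lambda-z)\mathcal Lp$, so for some constants
$\kappa_1,\kappa_2$,
\[
P(\lambda)=(\delta(\lambda-z)-1)E(\bar z\lambda)+\kappa_1E(\bar w\lambda)
 +\kappa_2T(\lambda).
\]
The conditions $P(z)=P'(z)=0$ read $\kappa_1E(x)+\kappa_2T(z)=E(a)$ and
$\kappa_1T(x)-(n-x)\kappa_2T(z)=T(a)$. Hence $\kappa_1B(x)=(n-x)E(a)+T(a)$ and
$\kappa_2B(x)=\bar w^nE(a)-\bar z^nE(x)$. Substituting in $P(w)=|z-w|^4p(w)$
proves~\eqref{eq:exact}.

In the setting of~\eqref{eq:bulk}, replacing $E$ by the exponential and $T$ by zero
changes $\omega$ by an exponentially small amount. This gives~\eqref{eq:bulk}.

\head{Step 3: The tail.}
We have $|(\lambda-z)\overline{(\lambda-w)}+1|^2\le
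(1+|\lambda-z|^2)(1+|\lambda-w|^2)$. So $\pi^2e^{a+b}|\omega|$ is at most the
average of two positive eigenvalue integrals. One has the weight
$|\lambda-w|^2(1+|\lambda-z|^2)$, and the other has $z,w$ exchanged. As in Step~1,
the first equals $B(a)$ times the reproducing kernel at $(w,w)$ for the measure
$(1+|\lambda-z|^2)\mu\ge\mu$. It is therefore at most $nE(a)E(b)$. This shows
$|\omega|\le n\,r(z)r(w)$, which suffices for $|z-w|\le1$.

For $|z-w|\ge1$, multiply~\eqref{eq:exact} by $e^{-a-b}$. Both $T(a)$ and $aE(a)$
are at most $ne^ar(z)$. By Cauchy--Schwarz, every term on the right except
$|z-w|^2B(x)E(\bar x)$ then contributes at most $Cn\,r(z)r(w)$. For that term,
Cauchy--Schwarz and the orthogonality of monomials give
$\int|B(x)E(\bar x)|e^{-a-b}dw\le\pi n\,r(z)$. This proves~\eqref{eq:tail}.\qed
\end{proof}

The next lemma is a version of a standard duality for Gaussian determinants; see
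Nishigaki and Kamenev~\cite{nk}. The symbol $\circ$ is the entrywise product.

\begin{lemma}[Duality]\label{lem:dual}
Let $X_1,X_2$ be $n\times n$ matrices whose pairs of $j$th columns are independent
complex Gaussian vectors, with covariance $\Sigma^j\otimes I_n$. Let $N^j$ be the
Gram matrix of the means of the two $j$th columns. Assume that $\Sigma^j,N^j$ are
real and that means with different $j$ are orthogonal. If $Q$ is a $2\times2$
standard complex Gaussian matrix, then
\[
\E|\det X_1\det X_2|^2=\E\prod_{j=1}^n
 \Big[\det Q\,\det\big(Q^*\circ\Sigma^j+Q^{-1}\circ N^j\big)\Big].
\]
\end{lemma}

\begin{proof}
Let $X=\diag(X_1,X_2)$ and $M=\E X$. Write $|\det X|^2$ as the Berezin integral of
$\exp(\phi^TX\psi+\bar\psi^TX^*\bar\phi)$. Averaging replaces $X$ by $M$ and adds
$-\sum_{a,b}A_{ab}B_{ab}$ to the exponent, where
$A_{ab}=\sum_i\phi_{ai}\bar\phi_{bi}$ and
$B_{ab}=\sum_j\Sigma^j_{ab}\bar\psi_{bj}\psi_{aj}$. Now use
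$e^{-A_{ab}B_{ab}}=\E e^{Q_{ab}A_{ab}-\bar Q_{ab}B_{ab}}$. With
$R=\bigoplus_jQ^*\circ\Sigma^j$, the Berezin integral becomes
\[
\det\begin{pmatrix}M&Q\otimes I\\-R&M^*\end{pmatrix}
=(\det Q)^n\det\big(R+M^*(Q^{-1}\otimes I)M\big).
\]
By orthogonality of the means, the last matrix is block diagonal in $j$.\qed
\end{proof}

Let $G'=\rho G+\sqrt{1-\rho^2}\,\widetilde G$, with $\widetilde G$ an independent
copy of $G$. For real $z,w$, put $X_1=G-zI$, $X_2=G'-wI$, and
\[
D_\rho(z,w)=\pi^2\iint p_{v,v'}\,
\E\big[\,|\tr(\adj X_1(\adj X_2)^*)|^2\ \big|\ X_1v=X_2v'=0\big]\,dv\,dv'.
\]
Here $v,v'$ are unit vectors representing points of $\C\mathrm P^{n-1}$, which has
volume $\pi^{n-1}/(n-1)!$, and $p_{v,v'}$ is the density of $(X_1v,X_2v')$ at zero.

\begin{lemma}[Two Correlated Matrices]\label{lem:two}
Fix $t>0$, $\theta\in\R$ and $0<|y|<1$ with $y$ real. Let $\rho=e^{-t/n}$,
$z=\sqrt n\,y$, $w=z-\theta$ and $s=\theta^2+2t(1-y^2)$. Then
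\[
\liminf_{n\to\infty}\frac{D_\rho(z,w)}{n^2}\ge(1-y^2)^2\,\frac{1-e^{-s}}{s^2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Conditioning.}
The overlap $q=|v^*v'|^2$ has density $(n-1)(1-q)^{n-2}$. Under the conditioning,
$\adj X_1=vc_1^T$ and $\adj X_2=v'c_2^T$ for some vectors $c_1,c_2$. Let $m(q)$ be
the conditional mean of $|c_1^*c_2|^2$. Inserting the Gaussian density $p_{v,v'}$,
\begin{equation}\label{eq:D}
D_\rho=\frac{n-1}{(n-1)!^2}\int_0^1\frac{q(1-q)^{n-2}}{(1-\rho^2q)^n}
\exp\Big(-\frac{z^2+w^2-2\rho zwq}{1-\rho^2q}\Big)\,m(q)\,dq.
\end{equation}

Fix $q\in(0,1)$. By unitary invariance we may assume that $(v,v_\perp)$ and
$(v',v'_\perp)$ are real orthonormal bases of $\operatorname{span}(e_1,e_2)$, with
$v^Tv'=v_\perp^Tv_\perp'=\sqrt q$. The conditioning does not affect the pairs
$(X_1e_j,X_2e_j)$ with $j\ge3$. Restricting the joint density to
$\{X_1v=X_2v'=0\}$ shows that $(X_1v_\perp,X_2v_\perp')$ is independent of these
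pairs, with covariance $\Sigma\otimes I$ and mean given by
\[
\Sigma=(1-\rho^2)A,\quad
-(A\otimes I)\binom{(z-\rho w)v_\perp}{(w-\rho z)v'_\perp},\quad
A=\frac1{1-\rho^2q}\begin{pmatrix}1&\rho\sqrt q\\\rho\sqrt q&1\end{pmatrix}.
\]
Let $N$ be the Gram matrix of the two means, and $A_1$ the value of $A$ at $\rho=1$.
Since $z-\rho w\to\theta$ and $w-\rho z\to-\theta$, we get
\begin{equation}\label{eq:SN}
n\Sigma\to2tA_1,\qquad N\to\theta^2A_1.
\end{equation}

\head{Step 2: A $2\times2$ integral.}
Replace the zero columns $X_1v,X_2v'$ by fresh standard Gaussian vectors with
correlation $\epsilon$. Averaging over them, $|\det X_1\det X_2|^2$ becomes
$|c_1|^2|c_2|^2+\epsilon^2|c_1^*c_2|^2$. Comparing coefficients of $\epsilon^2$ in
Lemma~\ref{lem:dual} gives
\[
m(q)=\E\Big[\Theta\cdot\big(\det(zwI+QQ^*)+R\big)^{n-2}\Big],
\]
where
\begin{align*}
\Theta&=-\bar Q_{12}\bar Q_{21}\det\big((\det Q)\,Q^*\circ\Sigma+\adj Q\circ N\big),\\
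R&=\tfrac12\theta^2(|Q_{11}|^2+|Q_{22}|^2)+\tfrac12(z^2-w^2)(|Q_{22}|^2-|Q_{11}|^2)\\
&\quad-(1-\rho)zw(|Q_{12}|^2+|Q_{21}|^2)+(1-\rho^2)\bar Q_{12}\bar Q_{21}\det Q.
\end{align*}

\head{Step 3: Laplace's method.}
Write $Q=H^{1/2}W$. Then $H>0$ has density $\pi^{-1}e^{-\tr H}$, the matrix $W$ is
an independent Haar unitary, and $x=|W_{12}|^2$ is uniform on $[0,1]$. Substitute
$zwI+H=nI+\sqrt n\,S$, and put $\sigma=\diag(1,-1)$ and $Z=\sigma+W\sigma W^*$. Then
$|Q_{22}|^2-|Q_{11}|^2=-\frac12\sqrt n\tr SZ$ and $\tr Z^2=8(1-x)$. For fixed $S,W$
we have $Q/\sqrt n\to\sqrt{1-y^2}\,W$. Using~\eqref{eq:SN} and $(\det W)W^*=\adj W$,
\begin{align*}
\Theta/n^2&\to(1-y^2)^2s^2(1-q)^{-2}\,x(1-x+qx),\\
R/n&\to\theta^2(1-y^2)(1-x)-2t(1-y^2)x-\tfrac12\theta y\tr SZ.
\end{align*}
Also $e^{-\sqrt n\tr S}\det(I+S/\sqrt n)^{n-2}\to e^{-\tr S^2/2}$.

Dominated convergence applies. Indeed, for large $n$ the eigenvalues of $zwI+H$
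exceed $y^2n/2$, so that $|R|/\det(zwI+H)\le C(1+\|S\|_F)/n$. The ratio
$|\Theta|/n^2$ is bounded by a polynomial in $\|S\|_F$. Finally, each eigenvalue
$\kappa$ of $S$ satisfies
$e^{-\sqrt n\kappa}(1+\kappa/\sqrt n)^{n-2}\le Ce^{-c\min(\kappa^2,\sqrt n|\kappa|)}$.

The integral of $\exp(-\frac12\tr S^2-\frac12\theta y\tr SZ)$ over $S$ is
$2\pi^2e^{\theta^2y^2(1-x)}$. Therefore
\[
m(q)\sim2\pi n^{2n}e^{z^2+w^2-2n}\,\frac{(1-y^2)^2s^2}{(1-q)^2}
 \int_0^1x(1-x+qx)e^{-sx}dx.
\]

\head{Step 4: Integration over $q$.}
With $u=q/(1-q)$, we have $((1-q)/(1-\rho^2q))^n\to e^{-2tu}$. The exponent
in~\eqref{eq:D} is $-z^2-w^2-(\theta^2-2ty^2)u+o(1)$. By Stirling's formula and
Fatou's lemma, $\liminf D_\rho/n^2$ is at least $(1-y^2)^2$ times
\[
s^2\int_0^1\!\!\int_0^\infty xu(1+u-x)e^{-s(x+u)}du\,dx
=\int_0^1x\Big(1-x+\frac2s\Big)e^{-sx}dx=\frac{1-e^{-s}}{s^2}.\quad\qed
\]
\end{proof}

We can now identify the Hermite degree. Let $Y$ and $U$ be independent, with
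densities $\frac34(1-y^2)$ on $[-1,1]$ and $\frac14\min\{u^{-1/2},u^{-3/2}\}$ on
$(0,\infty)$, and set
\[
\Xi=2(1-Y^2)\,U.
\]
The variable $Y$ records a position along the line where $f$ jumps.

\begin{theorem}[Hermite Degree]\label{thm:degree}
\begin{enumerate}
\item[(a)] For $f\in\{\exp,\sin,\cos\}$, $K_n/\sqrt n\to1$ in probability.
\item[(b)] For $f\in\{\sign,\log\}$, $K_n/n\to\Xi$ in law. Moreover,
\[
\E\|\sign G\|_F^2\sim\frac{16}3\Big(\frac n\pi\Big)^{3/2},\qquad
\E\|\log G\|_F^2\sim\frac{8\pi^2}3\Big(\frac n\pi\Big)^{3/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Entire functions.}
The entries of $G^k$ are holomorphic and homogeneous, so they have Hermite degree
$k$. Let $\gamma$ be the cyclic shift of $\{0,\dots,k\}$. By Wick's formula,
$\|G^k\|^2=\sum_\sigma n^{\operatorname{cyc}(\gamma^{-1}\sigma\gamma\sigma^{-1})}$,
where $\sigma$ runs over the permutations fixing $0$ and $\operatorname{cyc}$ counts
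cycles. These commutators are distinct, and one is the identity. Hence
\begin{equation}\label{eq:power}
n^{k+1}\le\|G^k\|^2\le n(n+1)\cdots(n+k).
\end{equation}
For $k\le3\sqrt n$, the weight $\|G^k\|^2/k!^2$ is thus comparable to
$n^{k+1}/k!^2$, whose successive ratios are $n/(k+1)^2$. For $k\ge2\sqrt n$ and
large $n$, the upper bound for the weight at least halves at each step. So the
total weight of $\{|k-\sqrt n|>\epsilon\sqrt n\}$ is negligible compared with that
of any one $k$ within distance $2$ of $\sqrt n$. This proves (a). It also shows that
the three norms $\|f(G)\|$ are comparable.

\head{Step 2: The total mass.}
Replacing $G$ by $-iG$ preserves norms and degrees, so for the sign we may use the
sign of $\Im\lambda$. Then $f$ has a jump of modulus $J$ across a set
$\Gamma\subset\R$, where $(J,\Gamma)$ is $(2,\R)$ for the sign and
$(2\pi,(-\infty,0))$ for the logarithm. Put $\Gamma_1=\Gamma\cap(-1,1)$.

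For a real function $h$, the relation $\sum_kO_{jk}=1$ gives
\begin{equation}\label{eq:quad}
\|h(G)\|^2=\E\sum_jh(\lambda_j)^2-\frac12\iint(h(z)-h(w))^2\omega(z,w)\,dz\,dw.
\end{equation}
Together with~\eqref{eq:tail}, this shows that for every complex $h$,
\begin{equation}\label{eq:crude}
\|h(G)\|^2\le Cn\int|h|^2\,r.
\end{equation}
If $|z|\le|w|$, then $|\log(w/z)|^2\le C|z-w|^{3/2}|z|^{-3/2}$. By symmetry
and~\eqref{eq:tail},
\[
\iint|\log(w/z)|^2|\omega|\le Cn\int r(z)|z|^{-3/2}dz=O(n^{5/4}).
\]
So the real part $\log|\lambda|$ of the logarithm is negligible. Let $h$ be
$\arg\lambda$ or the sign of $\Im\lambda$. Up to an error of at most $|\log(w/z)|$,
the difference $|h(z)-h(w)|$ equals $J$ if the segment $[z,w]$ crosses $\Gamma$, and
zero otherwise. Consider
\[
-J^2\Re\iint_{\Im z>0,\ [z,w]\cap\Gamma\ne\emptyset}\omega(z,w)\,dw\,dz,
\]
and write $z=\sqrt n\,y+i\eta$, $w=z-\delta$. By~\eqref{eq:tail}, the inner
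integral divided by $n$ is dominated by $C(1+y^2)^{-1}(1+\eta)^{-2}$, has uniformly
small tails in $\delta$, and tends to zero for $|y|>1$. Since $|\omega|\le n$, we
may pass to the limit~\eqref{eq:bulk}. The range $0<\eta<\Im\delta$ yields
$\int_{\Im\delta>0}\Im\delta\int_0^1ue^{-u|\delta|^2}du\,d\delta=\sqrt\pi$.
The remaining terms of~\eqref{eq:quad} are $o(n^{3/2})$, by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:mass}
\|f(G)\|^2\sim J^2\Big(\frac n\pi\Big)^{3/2}\int_{\Gamma_1}(1-y^2)\,dy,
\end{equation}
which gives the two stated constants.

\head{Step 3: A potential for $f(G)$.}
Let $\Psi(G)=\sum_j\varphi(\lambda_j)$, where $\varphi=2|\Im\lambda|$ for the sign
and $\varphi=2\Re(\lambda\log\lambda-\lambda)$ for the logarithm. The function
$\varphi$ is continuous, and $\partial\varphi$ equals $f$ up to a constant factor of
modulus one. Also, $\partial\bar\partial\varphi$ is $\pm J/2$ times length on
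$\Gamma$. Hence, on matrices of spectral radius less than $L$,
\[
\Psi(G)=\pm\frac J{2\pi}\int_{\Gamma\cap[-L,L]}\log|\det(G-zI)|^2dz
 +\text{a pluriharmonic function}.
\]
In particular $\pm\Psi$ is plurisubharmonic, of polynomial growth, and its weak
derivative $a_{jk}\Psi$ is $F_{kj}$ up to the same factor, where $F=f(G)$.

Let $w_{pq}$ be the squared norm of the part of $\Psi$ of bidegree $(p,q)$. Since
$\Psi$ is real, $w_{pq}=w_{qp}$, and so
$\|F_{k-1}\|^2=\sum_{p+q=k}p\,w_{pq}=\frac k2\sum_{p+q=k}w_{pq}$. As
$pq\le k^2/4$, for $0<\rho<1$ we obtain
\begin{equation}\label{eq:pq}
\sum_{p,q}pq\,w_{pq}\,\rho^{p+q-2}\le\tfrac12\|F\|^2\,
 \E\big[(K_n+1)\rho^{K_n-1}\big].
\end{equation}

The derivatives $a_{jk}b_{lm}\Psi$ are measures of polynomial growth. By Mehler's
formula, the left side of~\eqref{eq:pq} is the integral of the joint density of
$(G,G')$ against
$\sum_{j,k,l,m}a_{jk}b_{lm}\Psi\otimes\overline{a_{jk}b_{lm}\Psi}$. These measures
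are given by
\[
a_{jk}b_{lm}\log|\det X|^2=\pi\int_{\C\mathrm P^{n-1}}
(\adj X)_{kj}\,\overline{(\adj X)_{ml}}\;\delta(Xv)\,dv.
\]
Indeed, the Poincar\'e--Lelong formula gives the density
$\pi(\adj X)_{kj}\overline{(\adj X)_{ml}}/\|\adj X\|_F^2$ with respect to surface
measure on $\{\det X=0\}$, and parametrizing this surface by the kernel line has
Jacobian $\|\adj X\|_F^2$. Consequently
\begin{equation}\label{eq:KR}
\sum_{p,q}pq\,w_{pq}\,\rho^{p+q-2}
=\frac{J^2}{4\pi^2}\int_\Gamma\int_\Gamma D_\rho(z,w)\,dz\,dw.
\end{equation}

\head{Step 4: Identifying the limit.}
Take $\rho=e^{-t/n}$, and note that
$(1-e^{-s})/s^2=\int_0^\infty e^{-su}\min\{u,1\}du$. Since $D_\rho\ge0$, we may
apply Fatou's lemma and Lemma~\ref{lem:two}. After integration over $\theta$, the
lower limit of $n^{-5/2}$ times~\eqref{eq:KR} is at least
\[
\frac{J^2}{4\pi^{3/2}}\int_{\Gamma_1}(1-y^2)^2\int_0^\infty
e^{-2t(1-y^2)u}\,\frac{\min\{u,1\}}{\sqrt u}\,du\,dy.
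\]
Let $\Xi'$ be any subsequential limit in law of $K_n/n$ in $[0,\infty]$.
By~\eqref{eq:mass} and~\eqref{eq:pq}, the last bound says precisely that
\[
\E\big[\Xi'e^{-t\Xi'};\ \Xi'<\infty\big]\ge\E\big[\Xi e^{-t\Xi}\big]
\qquad\text{for all }t>0.
\]
Over $t\in(0,\infty)$, the left side integrates to $\Prob(0<\Xi'<\infty)\le1$ and
the right side to $1$. So $\Xi'\in(0,\infty)$ almost surely, and equality holds for
every $t$. By uniqueness of Laplace transforms, $\Xi'$ has the law of $\Xi$.\qed
\end{proof}

\section{Theoretical Results: Bounds for Encoding Schemes}\label{sec:encoding}

Gaussian noise damps every function of high degree. Rounding does not, since it
preserves all functions of the rounded entries. The next lemma closes this gap by
showing that matrix functions are nearly multilinear.

\begin{lemma}[Near Multilinearity]\label{lem:multi}
Let $\alpha$ be the spectral sample of any of the five functions. Then
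$\chi(\alpha)=\sum_{\ell:\,\alpha_\ell\ge2}\alpha_\ell$ is tight as $n\to\infty$.
\end{lemma}

\begin{proof}
If $d_{jk}$ is the degree of $\alpha$ in $(x_{jk},y_{jk})$, then
$\chi\le\sum_{j\ne k}d_{jk}(d_{jk}-1)+\sum_jd_{jj}$. By Theorem~\ref{thm:degree} it
suffices to treat the part $g$ of $F=f(G)$ of degree at most $Ln$, for each fixed
$L$. Constants may depend on $L$. Like $F$, the map $g$ commutes with unitary
conjugation.

For $u$ uniform on the unit sphere of $\C^n$ and vectors $T_{jk}$ in a Hilbert space,
\begin{equation}\label{eq:sphere}
\begin{split}
n^2\,\E\Big\|\sum u_ju_kT_{jk}\Big\|^2&\le2\sum\|T_{jk}\|^2,\\
n^2\,\E\Big\|\sum u_j\bar u_kT_{jk}\Big\|^2&\le\sum\|T_{jk}\|^2+\Big\|\sum T_{jj}\Big\|^2.
\end{split}
\end{equation}
Up to a constant factor, the same holds on the unit sphere of a hyperplane, because
restriction changes the trace by a single diagonal term.

\head{Step 1: Off-diagonal entries.}
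We have
\[
I:=\sum_\alpha d_{12}(d_{12}-1)\|\widehat g(\alpha)\|_F^2
=\|a_{12}^2g\|^2+2\|a_{12}b_{12}g\|^2+\|b_{12}^2g\|^2.
\]
This is unchanged if we differentiate in the direction $uv^*$ in place of
$e_1e_2^*$, for any orthonormal $u,v$. Average over $v\perp u$ and then over $u$.
The squared norms of all second derivatives of $g$ sum to at most $(Ln)^2\|g\|^2$,
so~\eqref{eq:sphere} bounds $cn^4I$ by
\[
n^2\|g\|^2+\sum_{j,l}\Big\|\sum_ka_{jk}b_{lk}g\Big\|^2
+\sum_{k,l}\Big\|\sum_ja_{jk}b_{jl}g\Big\|^2+\Big\|\sum_{j,k}a_{jk}b_{jk}g\Big\|^2.
\]
We show that each term is at most $Cn^2\|F\|^2$. Put
$A_{mk}=\sum_ja_{jm}^\dagger a_{jk}$ and $B_{mk}=\sum_jb_{jm}^\dagger b_{jk}$. The
second term equals $\sum_{k,m}\langle A_{mk}g,B_{km}g\rangle$, and
\[
\sum_{k,m}\|A_{mk}g\|^2=n\sum_{j,k}\|a_{jk}g\|^2
+\sum_{j,k,l,m}\langle a_{lm}a_{jk}g,a_{jm}a_{lk}g\rangle\le(L+L^2)n^2\|g\|^2.
\]
The same bound holds for $B$. The third term is treated symmetrically.

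The fourth term vanishes if $f$ is entire. Otherwise
$f(sG)=f(G)+\kappa(\log s)I_n$ for $s>0$, with $\kappa\in\{0,1\}$. The generator of
dilations is $\sum(a_{jk}^\dagger a_{jk}+b_{jk}^\dagger b_{jk}+2a_{jk}b_{jk})$, so
\[
mF_m+2\sum_{j,k}a_{jk}b_{jk}F_{m+2}=\kappa\,\mathbf 1_{m=0}\,I_n.
\]
The fourth term is thus at most $(Ln)^2\|F\|^2+n$. We conclude that
$n^2I\le C\|F\|^2$, and Markov's inequality handles the off-diagonal sum.

\head{Step 2: Removing the trace.}
Write $G=G^\circ+\zeta I_n$ with $\tr G^\circ=0$. Then $\zeta$ is an independent
complex Gaussian of variance $1/n$. We claim that $F^\circ=\E[F\mid G^\circ]$
satisfies $\|F-F^\circ\|=o(\|F\|)$. For entire $f$, the Poincar\'e inequality gives
$\|F-F^\circ\|^2\le\|f'(G)\|^2/n\le C\|F\|^2/n$.

For the other two functions, let $\zeta'$ be an independent copy of $\zeta$. If
$|\zeta|\le|\zeta'|$, then $e^{-n|\zeta'|^2}\le e^{-n|\zeta'-\zeta|^2/4}$. With
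$\xi$ an independent complex Gaussian of variance $4/n$, symmetry
and~\eqref{eq:crude} give
\begin{align*}
\|F-F^\circ\|^2&=\E\big[\|f(G^\circ+\zeta'I_n)-F\|_F^2;\ |\zeta|\le|\zeta'|\big]\\
&\le4\|f(G+\xi I_n)-F\|^2\le Cn\,\E\int|f(z+\xi)-f(z)|^2r(z)\,dz.
\end{align*}
The jump contributes at most $C|\xi|\sqrt n$ to the integral. The term
$\log(1+\xi/z)$ contributes at most $C(|\xi|^2+|\xi|^{3/2}n^{1/4})$. So
$\|F-F^\circ\|^2=O(n)=o(\|F\|^2)$.

\head{Step 3: Diagonal entries.}
By Step 2, we may replace $g$ by the part $g^\circ$ of $F^\circ$ of degree at most
$Ln$. It is annihilated by $\sum_ja_{jj}$ and $\sum_jb_{jj}$. Averaging over the
directions $uu^*$ with~\eqref{eq:sphere}, we get
\[
\sum_\alpha\sum_jd_{jj}\|\widehat{g^\circ}(\alpha)\|_F^2
=n\big(\|a_{11}g^\circ\|^2+\|b_{11}g^\circ\|^2\big)\le L\|g^\circ\|^2.\quad\qed
\]
\end{proof}

Our main result says that an encoding matters only through its distortion. Put
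$\nu_n=\sqrt n$ for $\exp,\sin,\cos$, and $\nu_n=n$ for $\sign,\log$.

\begin{theorem}[Optimal Error of an Encoding]\label{thm:encoding}
Let $\enc_n$ be any encodings whose distortions satisfy $\Delta_n\to0$ and
$\nu_n\Delta_n\to t\in[0,\infty]$. Then
\[
\lim_{n\to\infty}\err_n(f,\enc_n)^2=e_f(t):=
\begin{cases}1-e^{-t},&f\in\{\exp,\sin,\cos\},\\
1-\E e^{-t\Xi},&f\in\{\sign,\log\}.\end{cases}
\]
\end{theorem}

\begin{proof}
Normalize $F=f(G)$ so that $\|F\|=1$. Let $\Pi$ be conditional expectation given
$\enc_n(x)$, acting on functions of one coordinate. Then
$\err_n^2=1-\langle F,\Pi^{\otimes2n^2}F\rangle$.

\head{Step 1: One coordinate.}
Since $\Delta_n\to0$, we have $\Pi x\to x$ in probability. Hence
$\phi(\Pi x)\to\phi(x)$ in $L^2$ for bounded continuous $\phi$, and so $\Pi$
converges strongly to the identity. Fix $R\ge2$ and $\epsilon\in(0,\frac12)$. On
polynomials of degree at most $R$ we then have $\|p-\Pi p\|^2\le\eta_n\|p\|^2$, with
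$\eta_n\to0$. Write $p=p_0+p_1x+p_2$, with $p_2$ orthogonal to $1$ and $x$. Then
\[
\big|\,\|p-\Pi p\|^2-\Delta_n|p_1|^2\big|
\le\epsilon\Delta_n|p_1|^2+2\epsilon^{-1}\eta_n\|p_2\|^2.
\]
So the compression of $\Pi$ to these polynomials lies between two operators $\Pi_-$
and $\Pi_+$ that are diagonal in the Hermite basis. The eigenvalues of $\Pi_\pm$ are
$1$ in degree zero, $1-(1\mp\epsilon)\Delta_n$ in degree one, and
$1\pm2\eta_n/\epsilon$ in higher degrees. For large $n$ all three operators are
positive, so their tensor powers are ordered in the same way.

\head{Step 2: All coordinates.}
By Lemma~\ref{lem:multi}, we can choose $R$ so that deleting the terms with
$\chi(\alpha)>R$ changes $F$ by at most $\epsilon$. On each remaining $h_\alpha$,
the eigenvalue of $\Pi_\pm^{\otimes2n^2}$ is
\[
(1-(1\mp\epsilon)\Delta_n)^{|\alpha|}+o(1)=(1-\Delta_n)^{|\alpha|}+O(\epsilon)+o(1),
\]
uniformly in $\alpha$. As $\epsilon$ is arbitrary,
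$\err_n^2=1-\E(1-\Delta_n)^{K_n}+o(1)$. Theorem~\ref{thm:degree} completes the
proof.\qed
\end{proof}

\begin{corollary}[Vocabulary Size]\label{cor:vocab}
Fix $\tau\in(0,1)$, and let $t_f$ solve $e_f(t_f)=\tau^2$. The least number of
symbols in an encoding with $\err_n\le\tau$ is
\[
(1+o(1))\Big(\frac{\sqrt3\,\pi}2\cdot\frac{\nu_n}{t_f}\Big)^{1/2}.
\]
As $\tau\to0$, $t_f^{-1/2}\sim1/\tau$ for $\exp,\sin,\cos$, and
$t_f^{-1/2}\sim9\pi\sqrt{2\pi}/(64\tau^2)$ for $\sign,\log$. The least number of
significant decimal digits is $\frac12\log_{10}\nu_n+O_\tau(1)$.
\end{corollary}

\begin{proof}
The least distortion with $V$ symbols is asymptotic to
$\frac{\sqrt3\pi}2V^{-2}$; this is the Panter--Dite formula, proved
in~\cite[Theorem~6.2]{gl}. The function $e_f$ is continuous and strictly increasing,
so Theorem~\ref{thm:encoding} gives the upper bounds.

For the lower bounds, suppose that an encoding with countably many symbols has
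$\nu_n\Delta_n\ge t'>t_f$. Reveal $x$ exactly on a half-line, chosen by continuity so
that the distortion drops to $t'/\nu_n$. This cannot increase the error, and the
new squared error tends to $e_f(t')>\tau^2$.

Finally, $1-\E e^{-sU}=\frac12\sqrt{\pi s}+O(s)$ and $\E\sqrt{1-Y^2}=9\pi/32$. Thus
$1-\E e^{-t\Xi}\sim\frac{9\pi}{64}\sqrt{2\pi t}$ as $t\to0$.\qed
\end{proof}

A mean-square statement could be driven by rare matrices. The last lemma shows that
$f(G)$ is typically as large as its mean square suggests. We write $X_n\succeq b_n$
if $\lim_{\epsilon\to0}\limsup_n\Prob(X_n\le\epsilon b_n)=0$. This holds whenever
$\E X_n\le b_n$ and $\E\log(X_n/b_n)\ge-C$, by Markov's inequality for the negative
part of the logarithm.

\begin{lemma}[Typical Size]\label{lem:typical}
For each of the five functions, $F=f(G)$ satisfies $\|F\|_1\succeq n\|F\|$.
\end{lemma}

\begin{proof}
Let $Z$ be the length of the vector $(F_{21},\dots,F_{n1})$. Its direction is
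uniform, so its $\ell_1$ norm exceeds $c\sqrt n\,Z$ with probability tending to one.
The $\ell_1$ norms of the columns all have the same law. By Markov's inequality for
the number of small columns, it suffices to prove $Z^2\succeq\|F\|^2/n$.

\head{Step 1: Entire functions.}
Householder reflections fixing $e_1$ reduce $G$ to a Hessenberg matrix with
independent entries. These are standard Gaussians on and above the diagonal, and
$\beta_j$ with $\beta_j^2\sim\mathrm{Gamma}(n-j)$ on the subdiagonal. The function
$\log Z^2$ is plurisubharmonic in the Gaussian entries, so its mean is at least its
value when they vanish. With $f=\sum c_k\lambda^k$,
\[
\E\log Z^2\ge\E\log\sum_{1\le k\le2\sqrt n}|c_k|^2\beta_1^2\cdots\beta_k^2
\ge\log\sum_{1\le k\le2\sqrt n}|c_k|^2n^k-C.
\]
Here we used concavity and $\sum_{j\le k}\E\log(\beta_j^2/n)\ge-C$.
By~\eqref{eq:power} and Theorem~\ref{thm:degree}(a), the right side is at least
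$\log(\|F\|^2/n)-C$. Since $\E Z^2\le\|F\|^2/n$, the claim follows.

\head{Step 2: Rotating the cut.}
For the sign and the logarithm we first show $\|F\|_F\succeq n^{3/4}$. Fix $m$ and
a small $\epsilon<1/m$. The matrices $F^{(l)}=f(e^{il\epsilon/\sqrt n}G)$, for
$0\le l\le m$, have the same law. Up to an error of Frobenius norm $O(1)$, the
difference of two of them is a fixed nonzero multiple of
$S=\sum_{j\in\mathcal I}\pm P_j$. Here $\mathcal I$ indexes the eigenvalues in one
or two thin sectors. Its size has mean $M\ge c\epsilon\sqrt n$ and variance at most
$M$.

Let $\kappa_j=\|P_j\|_F$ and
$w_j=\sum_{k\in\mathcal I\setminus\{j\}}|O_{jk}|/(\kappa_j\kappa_k)$. Pairing $S$
with $\sum_{j\in\mathcal I}\pm P_j/\kappa_j$ gives
\begin{equation}\label{eq:test}
\|S\|_F\ge\frac{\sum_{\mathcal I}\kappa_j-\sum_{\mathcal I}\kappa_jw_j}
{(|\mathcal I|+\sum_{\mathcal I}w_j)^{1/2}}.
\end{equation}
By rotation invariance, Lemma~\ref{lem:known}(c) gives
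$\sum_{\mathcal I}\kappa_j\succeq M\sqrt n$, at a rate independent of $\epsilon$.
Likewise~\eqref{eq:tail} gives $\E\sum_{\mathcal I}\kappa_j^2\le CnM$.

The ratio $|O_{jk}|/(\kappa_j\kappa_k)$ is the product of the moduli of the two
inner products in Lemma~\ref{lem:known}(b). Given the eigenvalues, its $L^2$ norm is
thus at most $C(1+|\lambda_j-\lambda_k|)^{-2}$. For every $z$, the integral of
$(1+|z-w|)^{-2}r(w)$ over the sectors is at most $Cm\epsilon$. Determinantal
correlation functions are bounded by products of intensities, so
$\E\sum_{\mathcal I}(w_j+w_j^2)\le Cm\epsilon M$. It follows that
$\E\sum_{\mathcal I}\kappa_jw_j\le CM\sqrt{m\epsilon n}$.

If $\epsilon$ is small in terms of $m$ and $n$ is large, \eqref{eq:test} now shows
that all the differences have norm at least $2c_mn^{3/4}$, with probability at least
$1-1/m$. In that case at most one $F^{(l)}$ has norm below $c_mn^{3/4}$. Hence
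$\Prob(\|F\|_F<c_mn^{3/4})\le2/m$.

\head{Step 3: Passing to a column.}
Since $\E|\tr F|=O(n\log n)$, the traceless part $\widetilde F$ also satisfies
$\|\widetilde F\|_F\succeq n^{3/4}$. For an independent uniform unit vector $u$, the
variable $Z^2$ has the law of $|\widetilde Fu|^2-|u^*\widetilde Fu|^2$. Given $G$,
the ratio $n|\widetilde Fu|^2/\|\widetilde F\|_F^2$ has mean one, and by concavity
its logarithm has mean at least $\E\log(n|u_1|^2)\ge-C$. The second term has
conditional mean at most $\|\widetilde F\|_F^2/n^2$, by~\eqref{eq:sphere}. So
$Z^2\succeq\sqrt n\asymp\|F\|^2/n$.\qed
\end{proof}

\begin{theorem}[Tolerance-Based Accuracy]\label{thm:accuracy}
Let $0<\tau\le\frac14$ and $\Delta_n\to0$. If $\nu_n\Delta_n\to0$, then
$\acc_n(f,\enc_n,\tau)\to1$. If $\nu_n\Delta_n\to\infty$, then
$\limsup_n\acc_n(f,\enc_n,\tau)\le1-c$, for an absolute constant $c>0$.
\end{theorem}

\begin{proof}
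Let $F=f(G)$ and $F^\sharp=\E[F\mid\enc_n(G)]$, and recall that
$\|\cdot\|_1\le n\|\cdot\|_F$. In the first case $\|F-F^\sharp\|=o(\|F\|)$ by
Theorem~\ref{thm:encoding}, and Lemma~\ref{lem:typical} gives the claim.

In the second case $\|F^\sharp\|=o(\|F\|)$. Given a prediction $\Phi$, let
$\Omega_{jk}$ be the phase of $\Phi_{jk}$, and put
$T=\Re\sum\overline\Omega_{jk}F_{jk}$. Then $\E T\le n\|F^\sharp\|=o(n\|F\|)$. We
always have $T\ge-\|F\|_1$, and $T\ge(1-2\tau)\|F\|_1$ when $\Phi$ is within
tolerance. If $p$ is the probability of failure, Cauchy--Schwarz gives
$\E T\ge\frac12\E\|F\|_1-\frac32n\|F\|\sqrt p$. By Lemma~\ref{lem:typical},
$\E\|F\|_1\ge cn\|F\|$. So $p$ is bounded below.\qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The five functions fall into two classes, and those with a jump need twice as many
input digits as the entire ones. No fixed number of digits serves all dimensions,
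whatever the size of the model. In the limit, the optimal error depends on the
encoding only through its distortion.

The four schemes compared in~\cite{pb} spell the same three digits in different
ways, so they have the same optimal error. The differences observed between them
must therefore come from the model or its training. Our asymptotic results also
give no information-theoretic reason for the sine and cosine to be harder than the
exponential.

\subsubsection{Future Work.}
We leave three questions open. The first is the sign of a real Gaussian matrix,
where we expect a degree of order $n$ again. Our proof uses the complex structure
through the positivity in~\eqref{eq:KR}. The second is whether the accuracy in
Theorem~\ref{thm:accuracy} tends to zero when $\nu_n\Delta_n\to\infty$; we have only
kept it away from one. The third is the regime in which the tolerance shrinks with
$n$, so that only a few eigenvalues cross the cut.

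\end{document}
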